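# THE NUMBER OF ORDER STATISTICS ASYMPTOTICALLY SUFFICIENT FOR A SMOOTH POSITIVE DENSITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A sample of size $n$ is drawn from a density on $[0,1]$ which is bounded away from zero and infinity, and lies in a Hölder ball of order $s>1/2$ or an $L_2$ Sobolev ball of integer order $s$. Only every $k$th order statistic is kept, $\ell$ in all. It is shown that these are asymptotically sufficient in the sense of Le Cam, uniformly over the ball, if and only if

$$\ell\big/n^{\max\left\{\frac1{2s},\ \frac5{8s+4}\right\}}\to\infty .$$

The condition remains necessary for any $\ell$ values of the sample c.d.f. or of its inverse, even if they are chosen sequentially. If the ratio tends to zero, the deficiency tends to one. For $s>1$ sufficiency is proved by an algorithm which simulates a full sample, using Wahba's polynomial density estimate as a pilot. The change of exponent at $s=2$ is traced to an interpolation theorem: a linear method which does not increase the $L_2$ norm can recover a smooth function from its averages on any mesh to second order, and to no higher order.

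## 1. INTRODUCTION AND SUMMARY

Let $t=(t_1<\dots<t_n)$ be an ordered sample from an unknown density $f$ on $[0,1]$, and put $t_0=0$, $t_{n+1}=1$. Wahba [12] estimated $f$ by differentiating a polynomial which interpolates the sample c.d.f. at a few of the points

$$T_k=(t_k,t_{2k},\dots,t_{\ell k}),\qquad \ell=\lfloor n/k\rfloor. \tag{1.1}$$

She found that if $f$ is bounded away from zero and has $s$ bounded derivatives, then about $n^{1/(2s+1)}$ order statistics give the same mean square convergence rate as a kernel estimate based on all the data. We ask how large $\ell$ must be for $T_k$ to be as good as the whole sample for every statistical purpose.

Fix $0<\lambda<1<\Lambda$, $M>0$ and $s>1/2$, and let $r$ be the largest integer less than $s$. Throughout, $\mathcal F$ is either one of the following two classes of densities with $\lambda\le f\le\Lambda$:

(H) those with $|f^{(r)}(x)-f^{(r)}(y)|\le M|x-y|^{s-r}$ for all $x,y$;

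(S) for integer $s$, those with $f^{(r)}$ absolutely continuous and $\int_0^1[f^{(s)}]^2\le M^2$.

Positive constants $c,C$ depend only on $s,\lambda,\Lambda,M$. The deficiency of a statistic $T$ (Le Cam [5]) is

$$\delta_n(T)=\inf_Y\ \sup_{f\in\mathcal F}\ \|\mathcal L_f(Y)-\mathcal L_f(t)\|_{TV}. \tag{1.2}$$

Here $Y$ is an ordered $n$-tuple generated from $T$ by a Markov kernel not depending on $f$, and the distance is the supremum over events. If $\delta_n(T)<\varepsilon$, then every procedure based on $t$ is matched by one based on $T$ to within $\varepsilon$ in risk, for all $f\in\mathcal F$ and all losses with values in $[0,1]$. We call $T$ asymptotically sufficient if $\delta_n(T)\to0$.

Let $d=n^{1/(2s+1)}$, $\sigma=\min(s,2)$, and

$$\ell^*=d^{\,1+\frac1{2\sigma}}=\begin{cases}n^{1/(2s)},& s\le2,\\ n^{5/(8s+4)},& s\ge2,\end{cases}
\qquad
\eta_n=\begin{cases}0,& s\le1,\\ d^{-(\sigma-1)/2},& s>1.\end{cases} \tag{1.3}$$

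Note that $\ell^*=o(n)$ and $\eta_n\to0$. We prove

**Theorem 1.** For $1\le k\le n$ and $\ell=\lfloor n/k\rfloor$,

$$\delta_n(T_k)\le C\{(\ell^*/\ell)^\sigma+\eta_n\}. \tag{1.4}$$

The converse covers many other summaries. A *reading* of the sample c.d.f. consists of naming a rank $j$ and being told $t_j$, or of naming a point $x$ and being told the number of observations not exceeding $x$. Each question may depend on the earlier answers and on independent randomization. Thus quantiles and histogram counts, fixed or sequentially placed, are included.

**Theorem 2.** There is a $c_1>0$ such that, if $T$ is the record of any $\ell$ readings with $1\le\ell\le c_1n$, then

$$\delta_n(T)\ge c\min\{1,(\ell^*/\ell)^\sigma\}-C\eta_n. \tag{1.5}$$

If $\ell/\ell^*\to0$, then $\delta_n(T)\to1$.

The two theorems give at once the

**Corollary.** $T_k$ is asymptotically sufficient for $\mathcal F$ if and only if $\ell/\ell^*\to\infty$. The same condition is necessary for any other scheme of $\ell$ readings.

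For large $n$ and $\ell\le c_1n$ they also give the exact order of $\delta_n(T_k)$, provided $(\ell^*/\ell)^\sigma$ exceeds a large constant times $\eta_n$. For $s>1$ we have not determined the order below that level.

The exponent $1/(2s)$ comes from oscillations of $f$ too rapid for the knots to resolve. The exponent $5/(8s+4)$ has another origin. The density has about $d$ estimable coordinates, and the readings lose a fraction of about $(d/\ell)^2$ of the information on each. This does not affect a convergence rate, but the total loss can be detected as soon as $d^{1/2}(d/\ell)^2$ is not small.

This second obstruction is a property of the readings, and other summaries escape it. In case (H), $\log f$ is within $C\ell^{-s}$ of a piecewise polynomial of degree $r$ on $\ell$ equal bins. The power sums of orders $0,\dots,r$ in the bins are sufficient for the corresponding exponential family. Comparing Hellinger distances, their deficiency over $\mathcal F$ is at most $Cn^{1/2}\ell^{-s}$. So when $s>2$, one needs more order statistics than power sums by a power of $n$.

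One might hope to close this gap by interpolating to a higher degree, as in [12]. But in simulating a sample one can add noise and cannot remove it, so the interpolation should not amplify noise. The next theorem says what is possible under this constraint. Let $\|\cdot\|$ be the norm of $L_2[0,1]$, and put

$$|g|_\sigma=\sup|g|+\sup|g'|+\begin{cases}\sup_{x\ne y}|g'(x)-g'(y)|/|x-y|^{\sigma-1},&1<\sigma<2,\\ \|g''\|,&\sigma=2.\end{cases}$$

**Theorem 3.** Let $0=u_0<\dots<u_L=1$ and $w=\max_j(u_j-u_{j-1})$. Let $Pg$ be the step function formed from the averages of $g$ over the intervals of this mesh. There is a linear operator $R$ on $L_2[0,1]$, depending only on the mesh, such that $\|R\|\le1$ and

$$\|g-RPg\|\le Cw^\sigma|g|_\sigma,\qquad 1<\sigma\le2, \tag{1.6}$$

with $C$ absolute. On the other hand, for $g(u)=u-\frac12$, every $R$ with $\|R\|\le1$ has $\|g-RPg\|\ge L^{-2}/7$.

The asymptotic sufficiency of sparse order statistics was studied by Weiss [13], for densities within $O(n^{-1/2})$ of the uniform. R.-D. Reiss ([11], Chapter 10) fills the gaps between the retained order statistics with uniform variables. For densities bounded away from zero with a bounded derivative, this gives a deficiency bound of order $n^{1/2}/\ell$. The case $s\le1$ of Theorem 1 is essentially his argument, and is included for completeness. To our knowledge the case $s>1$ and the matching converse are new. For $s=2$, for example, the threshold is $n^{1/4}$, where uniform filling requires $n^{1/2}$.

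Several ideas below have earlier sources. Carter [3] passes from bin counts to a sample by a piecewise linear redistribution, and M. Reiß [10] uses isometric reconstructions in Gaussian regression. Localization by a pilot estimate and by blocks goes back to Nussbaum [8] and Grama and Nussbaum [4]. That a relative information loss $\varepsilon$ in $d$ coordinates costs about $\varepsilon\sqrt d$ is familiar from work on additional observations; see Mammen [7] and Axelrod et al. [1]. Lower bounds for deficiencies by product priors are used by Brown and Zhang [2] and by Ray and Schmidt-Hieber [9].

## 2. DESCRIPTION OF THE ALGORITHM AND THE UPPER BOUND

We use the Hellinger distance, $H^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$. The distance $H$ dominates total variation and is not increased by a Markov kernel. Its square is subadditive over independent coordinates, and is at most the Kullback–Leibler or the chi-square divergence. For two joint laws with a common marginal, $H^2$ is the expected squared distance between the conditional laws.

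We need two elementary bounds. First, if a density $p$ is at least $p_0$ on an interval $J$, then the chi-square bound gives

$$H^2(p\text{ conditioned on }J,\ \text{uniform on }J)\le p_0^{-2}(\operatorname{osc}_Jp)^2. \tag{2.1}$$

Second, a coverage $B\sim Be(j,N-j)$ satisfies

$$E|B-j/N|^q\le C_q(\sqrt j/N)^q,\qquad q\ge2. \tag{2.2}$$

To see this, write $B=(e_1+\dots+e_j)/G$, where the $e_i$ are independent standard exponentials and $G=e_1+\dots+e_N$ is independent of $B$. Then $(B-j/N)G$ is a linear combination of the $e_i-1$ whose squared coefficients sum to at most $j$. Now use the Marcinkiewicz–Zygmund inequality and $EG^q\ge N^q$.

**The case $s\le1$.** Given $T_k$, the missing observations in the gaps $J$ are independent samples from $f$ conditioned on the gaps. Replace them by uniform samples. By (2.1), the squared Hellinger error is at most $Ck\,E\sum_J(\operatorname{osc}_Jf)^2$.

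The gap $J(x)$ containing a fixed $x$ extends at most to the $k$th observation on either side of $x$. Hence $E|J(x)|\le2k/(\lambda n)$. The sum of squared oscillations is at most $M^2\int|J(x)|^{2s-1}dx$ in case (H), and at most $\int|J(x)|f'(x)^2dx$ in case (S). By Jensen's inequality the squared error is at most $Ck(k/n)^{2s-1}\le Cn\ell^{-2s}$. This is (1.4).

**The case $s>1$.** We may suppose that $n$ is large and $\ell\ge\ell^*$, so that $k\le n/d$. Let $k'=\lceil(n/d)^{3/4}\rceil$. If $k<k'$, discard data by replacing $k$ with a multiple of it in $[k',2k')$. The new $\ell$ is at least $cd^{1+s/2}$, and so has $(\ell^*/\ell)^\sigma\le C\eta_n$. It is therefore enough to treat

$$k'\le k\le n/d .$$

Choose a multiple $K$ of $k$ in $[2n/d,3n/d]$, and let $D=\lfloor(n+1)/K\rfloor$. Thus $K\asymp d^{2s}$ and $D\asymp d$. Put

$$\nu_i=iK\quad(0\le i<D),\qquad \nu_D=n+1,\qquad x_i=t_{\nu_i}.$$

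The $x_i$ are known from $T_k$. We call $[x_{i-1},x_i]$ the $i$th block. It has $N-1$ interior observations, where $N=\nu_i-\nu_{i-1}\in[K,2K)$. Given all the $x_i$, the blocks contain independent samples.

Some notation is needed for an ordered sample of size $N-1$ on $[0,1]$. For an integer $1\le\kappa\le N/2$, let $L=\lfloor N/\kappa\rfloor$, and define a mesh by

$$u_j=j\kappa/N\quad(0\le j<L),\qquad u_L=1,\qquad w_j=u_j-u_{j-1}.$$

Let $P_\kappa$ be its averaging operator. Let $V_\kappa\subset L_2[0,1]$ be the space of step functions on this mesh with integral zero. For $0<j<L$ let $\xi_j$ be the order statistic of rank $j\kappa$, and put $\xi_0=0$, $\xi_L=1$. We encode these order statistics as the element

$$Z_\kappa=\sqrt N\sum_{j=1}^Lz_j1_{(u_{j-1},u_j]},\qquad z_j=1-\frac{\xi_j-\xi_{j-1}}{w_j}, \tag{2.3}$$

of $V_\kappa$.

The algorithm keeps the $x_i$, and treats each block as follows, with independent randomization.

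*Step 1.* Take $r+2$ consecutive points $x_j$, including $x_{i-1}$ and $x_i$, by a fixed rule. Let $\hat F_i$ be the polynomial of degree at most $r+1$ equal to $\nu_j/(n+1)$ at these points. Then $\hat f_i=\hat F_i'$ is Wahba's estimate. If $\hat f_i\ge\lambda/2$ on the block, map the block onto $[0,1]$ by

$$\Phi_i(x)=\frac{\hat F_i(x)-\hat F_i(x_{i-1})}{\hat F_i(x_i)-\hat F_i(x_{i-1})}.$$

Otherwise let $\Phi_i$ be the increasing affine map onto $[0,1]$.

*Step 2.* Form $Z_k$ for the transformed observations. This uses only $T_k$.

*Step 3.* Let $R$ be the operator of Theorem 3 for the mesh with $\kappa=k$. Let $R_0:V_k\to V_{k'}$ be $R$ followed by orthogonal projection onto $V_{k'}$. Put

$$Z'=R_0Z_k+\zeta,\qquad \zeta\sim\mathcal N(0,I-R_0R_0^*)\ \text{ on }V_{k'}. \tag{2.4}$$

The covariance is nonnegative because $\|R\|\le1$.

*Step 4.* Read off order statistics from $Z'$ by (2.3) with $\kappa=k'$. If they are not strictly increasing, use $Z'=0$ instead. Fill the gaps with the required numbers of independent uniform variables, and map the result back by $\Phi_i^{-1}$.

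Since $\Phi_i$ depends only on the $x_j$, the transformed observations of the $i$th block are, given the $x_j$, a sample from a density $1+g_i$ on $[0,1]$. Let $a_i=\min(1,|g_i|_\sigma)$. The following two lemmas are proved in the appendix.

**Lemma 1.** Uniformly over $f\in\mathcal F$,

$$\sum_{i=1}^DEa_i^2\le Cd/K,\qquad \sum_{i=1}^DEa_i^6\le C\eta_n^2/K^2. \tag{2.5}$$

**Lemma 2.** Let $Z_\kappa$ be formed from a sample of size $N-1$ with density $1+g$, where $\sup|g|\le a$, $\sup|g'|\le a$ and $a\le1/16$. Then, on $V_\kappa$,

$$H^2\big(\mathcal L(Z_\kappa),\ \mathcal N(\sqrt NP_\kappa g,I)\big)\le C\,(L^2/N+L^2a^2+N^2a^6). \tag{2.6}$$

Condition on the $x_j$, and consider a block with $a_i\le1/16$. By the triangle inequality, the distance $H_i$ between the laws of its simulated and its true observations is at most the sum of four errors.

The first arises in replacing the law of $Z_k$ by $\mathcal N(\sqrt NP_kg_i,I)$. After this replacement $Z'$ has the law $\mathcal N(\sqrt NR_0P_kg_i,I)$.

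The second arises in changing the mean of this law to $\sqrt NP_{k'}g_i$. Since $\int g_i=0$, the projection of $g_i$ onto $V_{k'}$ is $P_{k'}g_i$. The mesh with $\kappa=k$ has width at most $2k/K\le d/\ell$. So Theorem 3 bounds the square of this error by

$$\tfrac14N\|RP_kg_i-g_i\|^2\le CKa_i^2(d/\ell)^{2\sigma}.$$

The third arises in replacing $\mathcal N(\sqrt NP_{k'}g_i,I)$ by the law of $Z_{k'}$. Both meshes have $L\le CK^{1/4}$, so the first and third errors are bounded by Lemma 2.

The fourth is the error of filling uniformly between the true order statistics encoded by $Z_{k'}$. These gaps have mean square length at most $CK^{-1/2}$. By (2.1), the square of this error is at most $CK^{1/2}a_i^2$.

Altogether,

$$H_i^2\le C\{Ka_i^2(d/\ell)^{2\sigma}+K^{-1/2}+K^{1/2}a_i^2+K^2a_i^6\}. \tag{2.7}$$

This also holds when $a_i>1/16$, because $H_i^2\le2$. Given the $x_j$, the blocks are independent both in the sample $t$ and in the output $Y$. Summing (2.7), taking expectations and using Lemma 1, we get

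$$H^2(\mathcal L_f(Y),\mathcal L_f(t))\le C\{d\,(d/\ell)^{2\sigma}+dK^{-1/2}+\eta_n^2\}.$$

The first term in braces is $(\ell^*/\ell)^{2\sigma}$. The second is of order $d^{1-s}\le\eta_n^2$. This proves Theorem 1. ∎

## 3. THE INTERPOLATION THEOREM

We now prove Theorem 3. Let $B$ be the positive self-adjoint operator in $L_2[0,1]$ whose domain is the Sobolev space $W_2^2[0,1]$ and which satisfies

$$\|Bg\|^2=\|g\|^2+\|g'\|^2+\|g''\|^2.$$

We use two standard facts. The first is that the domain of $B^{1/2}$ is $W_2^1[0,1]$, with equivalent norms. This is the identity $[W_2^2,L_2]_{1/2}=W_2^1$ of Lions and Magenes ([6], Chapter 1, §§2 and 9). In particular,

$$\|g'\|^2\le C_0\langle Bg,g\rangle,\qquad g\in W_2^2. \tag{3.1}$$

The second is the Löwner–Heinz inequality: for bounded operators, $0\le X\le Y$ implies $X^{1/2}\le Y^{1/2}$.

Let $A=B^{-1}$, which is bounded and positive, and let $2\varepsilon=C_0w^2$. Poincaré's inequality on each interval of the mesh gives $\|g-Pg\|\le w\|g'\|$. Taking $g=Av$ and using (3.1), we obtain

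$$A(I-P)A\le2\varepsilon A. \tag{3.2}$$

Let $G=(APA)^{1/2}$. Since $G^2\le A^2$, we have $G\le A$. In the other direction, (3.2) gives

$$(G+\varepsilon I)^2\ge G^2+\varepsilon^2I\ge A^2-2\varepsilon A+\varepsilon^2I=(A-\varepsilon I)^2 .$$

Taking square roots, $G+\varepsilon I\ge|A-\varepsilon I|\ge A-\varepsilon I$. Therefore

$$0\le A-G\le2\varepsilon I. \tag{3.3}$$

Write the polar decomposition $PA=UG$, and define $R=U^*$. Then $\|R\|\le1$ and $RPA=G$. For $g\in W_2^2$ we have $g=ABg$, and so

$$\|g-RPg\|=\|(A-G)Bg\|\le C_0w^2\|Bg\|. \tag{3.4}$$

This proves (1.6) for $\sigma=2$.

For $1<\sigma<2$, extend $g$ beyond $[0,1]$ by its tangent lines at the end points. Let $g_1$ be the convolution of $g$ with a fixed smooth even probability density, scaled to have support $[-w,w]$. Then

$$\|g-g_1\|\le Cw^\sigma|g|_\sigma,\qquad \|Bg_1\|\le Cw^{\sigma-2}|g|_\sigma .$$

Apply (3.4) to $g_1$, and the bound $\|I-RP\|\le2$ to $g-g_1$. This gives (1.6).

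Finally, let $g(u)=u-\frac12$. Then $\|g\|^2=1/12$ and $\|g-Pg\|^2=\sum_j(u_j-u_{j-1})^3/12\ge L^{-2}/12$. If $\|R\|\le1$,

$$\|g-RPg\|\ge\|g\|-\|Pg\|\ge\frac{\|g-Pg\|^2}{2\|g\|}\ge\frac{L^{-2}}{4\sqrt3}\ge\frac{L^{-2}}7 .$$

This completes the proof. ∎

## 4. THE LOWER BOUND

Fix an infinitely differentiable function $\varphi$ supported in $(0,1)$, with

$$|\varphi|\le1,\qquad \varphi(1-u)=-\varphi(u),\qquad \varphi(u)=u-\tfrac12\ \text{ on }[\tfrac14,\tfrac34].$$

Let $\gamma=\int\varphi^2$. In this section $[0,1]$ is divided into $D$ equal bins, with $D$ to be chosen, and $\varphi_i(x)=\varphi(Dx-i+1)$. There is a $c_0\in(0,\frac12]$, independent of $D$, such that

$$1+\sum_{i=1}^D\varepsilon_i\varphi_i\in\mathcal F\qquad\text{whenever }\max_i|\varepsilon_i|\le c_0D^{-s}. \tag{4.1}$$

Let $Y$ be any ordered $n$-tuple generated from $T$, and let $\delta$ be the supremum in (1.2) for this $Y$. It is enough to bound $\delta$ from below.

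**The case $s\le2$.** Here $(\ell^*/\ell)^\sigma=n^{1/2}\ell^{-s}$. Take $D=p\ell$ for a positive integer $p$, and consider

$$f_\tau=1+\tau n^{-1/2}\sum_i\varphi_i,\qquad 0\le\tau\le c_0n^{1/2}D^{-s}.$$

Suppose that we are first told the bin counts $N_i$, whose law does not depend on $\tau$. Each reading then concerns one known bin. Suppose that we are shown all the observations in that bin. At most $\ell$ bins are opened, and what is shown determines $T$, given the randomization.

Each observation shown adds $-\int\log(1+\tau n^{-1/2}\varphi)\le\tau^2/n$ to the Kullback–Leibler divergence, computed under $f_0$. By the Cauchy–Schwarz inequality, the expected number shown is at most

$$\Big(\ell\,E\sum_iN_i^2\Big)^{1/2}\le\{\ell(n+n^2/D)\}^{1/2}=n(\ell/n+1/p)^{1/2}.$$

The chain rule for the divergence therefore gives

$$\|\mathcal L_\tau(Y)-\mathcal L_0(Y)\|_{TV}\le\tau\omega,\qquad \omega=(\ell/n+1/p)^{1/4}. \tag{4.2}$$

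For the full sample, let $S_n=n^{-1/2}\sum_j\sum_i\varphi_i(t_j)$. By the antisymmetry of $\varphi$, we have $E_\tau\sin S_n=\operatorname{Im}(\chi^n)$, where

$$\operatorname{Re}\chi=\int_0^1\cos(n^{-1/2}\varphi)\in\Big[1-\frac1{2n},1\Big],\qquad
\operatorname{Im}\chi=\frac{\tau}{\sqrt n}\int_0^1\varphi\sin(n^{-1/2}\varphi)\in\Big[\frac{\gamma\tau}{2n},\frac\tau n\Big].$$

For $\tau\le\frac12$ it follows that $|\chi|^n\ge\frac12$ and $\gamma\tau/4\le n\arg\chi\le1$. Hence $E_\tau\sin S_n\ge\gamma\tau/16$, while $E_0\sin S_n=0$. With (4.2) this gives

$$2\delta\ge\gamma\tau/32-\tau\omega .$$

Fix $p$ large and $c_1$ small, so that $\omega\le\gamma/64$. Taking $\tau=\min(\frac12,c_0n^{1/2}D^{-s})$ proves (1.5), in this case without the term $\eta_n$.

Now suppose $\ell/\ell^*\to0$. Fix integers $p$ and $q$. For large $n$ the values $\tau=q,2q,\dots,q^2$ are all allowed. Under $f_\tau$ the statistic $S_n$ has mean $\gamma\tau$ and variance at most one. So the $q$ disjoint events $\{|S_n-\gamma\tau|<\gamma q/2\}$ have probability at least $1-4/(\gamma q)^2$ under their respective densities. One of them has probability at most $1/q$ under $\mathcal L_0(Y)$. By (4.2),

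$$\liminf\delta\ge1-4/(\gamma q)^2-1/q-q^2p^{-1/4}.$$

Letting $p\to\infty$ and then $q\to\infty$ shows that $\delta\to1$.

**The case $s>2$.** Take $D=\lceil d\rceil$ and $\varepsilon=c_0D^{-s}$, so that $c\le n\varepsilon^2/D\le1$. By repeating readings we may suppose $\ell\ge D$; this affects neither assertion, since $D=o(\ell^*)$. We may also suppose $\ell\le D^{3/2}$, since otherwise $(\ell^*/\ell)^2\le\eta_n$. Put

$$v=D^3/\ell^2,\qquad\text{so that}\qquad v/\sqrt D\asymp(\ell^*/\ell)^2. \tag{4.3}$$

Let $\theta$ be uniform on $\{-1,1\}^D$, and draw the sample from $f_\theta=1+\varepsilon\sum_i\theta_i\varphi_i$. Given $t$, the $\theta_i$ are independent, with means

$$\mu_i(t)=\tanh U_i,\qquad U_i=\sum_j\operatorname{artanh}(\varepsilon\varphi_i(t_j)). \tag{4.4}$$

With $|\cdot|$ the Euclidean norm, define

$$W=|\theta-\mu(t)|^2,\qquad W'=|\theta-\mu(Y)|^2,\qquad \Delta=|\mu(Y)-\mu(t)|^2 .$$

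Up to a common factor, $W$ and $W'$ are the integrated squared errors of the Bayes estimate of $f$, computed from the true and from the simulated sample. Their laws are within $\delta$ of each other in total variation. We shall show that nevertheless $W'$ usually exceeds $W$ by a multiple of $v$. The main step is the following lemma, proved in the appendix.

**Lemma 3.** For every $\alpha\in(0,1)$ there are $c_\alpha>0$ and $n_\alpha$, independent of $\ell$, $T$ and $Y$, such that for $n\ge n_\alpha$,

$$\Pr\{\Delta<c_\alpha v\}\le\alpha+8/(c_\alpha v).$$

We have

$$W'-W=\Delta-X,\qquad X=2\langle\mu(Y)-\mu(t),\ \theta-\mu(t)\rangle .$$

Since $Y$ and $\theta$ are independent given $t$, the variable $X$ has conditional mean zero and variance at most $4\Delta$, given $(t,Y)$. The inequality $(x-\Delta)_+\le x^2/(4\Delta)$ gives

$$E(W-W')_+\le1. \tag{4.5}$$

Chebyshev's inequality gives $\Pr\{X>\Delta/2\mid t,Y\}\le16/\Delta$. Hence, by Lemma 3,

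$$\Pr\{W'-W<c_\alpha v/2\}\le\alpha+24/(c_\alpha v). \tag{4.6}$$

Next,

$$\operatorname{var}W\le5D. \tag{4.7}$$

Indeed, given the bin counts $N_i$, the terms $(\theta_i-\mu_i)^2$ are independent and lie in $[0,4]$, so the conditional variance is at most $4D$. The conditional mean is $\sum_ie(N_i)$, where $e(N)\in[0,1]$ is the Bayes risk from $N$ observations in a bin. This risk is nonincreasing in $N$. For $i\ne j$, the conditional law of $N_j$ decreases stochastically with $N_i$, so $\operatorname{cov}(e(N_i),e(N_j))\le0$. Thus the conditional mean has variance at most $D$, and (4.7) follows.

To prove (1.5), take $\alpha=1/8$. If $n<n_\alpha$ or $c_\alpha v<192$, then (1.5) holds trivially with $C$ large. Otherwise, by (4.6) and (4.7), there is probability at least $\frac12$ that both

$$|W-EW|\le5\sqrt D\qquad\text{and}\qquad W'-W\ge c_\alpha v/2.$$

Let $\Psi(x)$ be $x-EW$ truncated to the interval $[-6\sqrt D,6\sqrt D]$. Always $\Psi(W')-\Psi(W)\ge-(W-W')_+$. So, by (4.5),

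$$12\sqrt D\,\delta\ \ge\ E\Psi(W')-E\Psi(W)\ \ge\ \tfrac12\min(c_\alpha v/2,\sqrt D)-1 .$$

In view of (4.3) and $\eta_n=d^{-1/2}$, this is (1.5).

Finally, if $\ell/\ell^*\to0$, then $v/\sqrt D\to\infty$. Fix any $\alpha$. By (4.7), $\Pr\{W>EW+c_\alpha v/4\}\to0$. By (4.6) and (4.7), $\Pr\{W'>EW+c_\alpha v/4\}\ge1-\alpha-o(1)$. Since $\alpha$ is arbitrary, $\delta\to1$. This proves Theorem 2. ∎

## APPENDIX

We prove here Lemmas 1 and 2 of §2 and Lemma 3 of §4.

**Proof of Lemma 1.** Let $h=K/(n+1)$, so that $h\asymp1/d$ and $h^{2s}\asymp1/K$. Let $F$ be the c.d.f. of $f$, and let

$$\psi_j=F(x_j)-F(x_{j-1})-\frac{\nu_j-\nu_{j-1}}{n+1}$$

be the centered coverages. Let $I_i$ be the interval spanned by the interpolation points of the $i$th block. Put $\beta_i=h^s$ in case (H), and $\beta_i=h^{s-1/2}(\int_{I_i}[f^{(s)}]^2)^{1/2}$ in case (S). Let

$$\rho_i=\beta_i+h^{-1}\max_j|\psi_j|,$$

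the maximum being over the $r+1$ blocks in $I_i$. We claim that

$$a_i\le C\rho_i. \tag{A.1}$$

Since $a_i\le1$, we may suppose that $\rho_i$ is less than a small constant. Then every block in $I_i$ has length between $h/(2\Lambda)$ and $3h/\lambda$. In the variable $y=(x-x_{i-1})/(x_i-x_{i-1})$, the interpolation points are therefore bounded and bounded away from each other. In the rest of this paragraph and the next, norms are taken in $y\in[0,1]$, while $f$ and $\hat f_i$ keep their values. Let $\pi$ be the Taylor polynomial of $F$ of degree $r+1$ at $x_{i-1}$, and let $\pi'=d\pi/dx$. Taylor's formula, together with the Cauchy–Schwarz inequality in case (S), gives

$$\sup_{I_i}|F-\pi|\le Ch\beta_i,\qquad |f-\pi'|_\sigma\le C\beta_i .$$

At the interpolation points, the polynomial $\hat F_i-\pi$ differs from a constant by at most $Ch\rho_i$. By Lagrange's formula, the coefficients of $\hat f_i-\pi'$ as a polynomial in $y$ are $O(\rho_i)$. Hence $|f-\hat f_i|_\sigma\le C\rho_i$. In particular $\lambda/2\le\hat f_i\le2\Lambda$ on the block. Being a bounded polynomial of degree at most $r$, $\hat f_i$ has bounded derivatives in $y$. It follows that $|f/\hat f_i-1|_\sigma\le C\rho_i$, and that $\Phi_i$, as a function of $y$, and its inverse have bounded first and second derivatives.

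The density $1+g_i$ is $(f/\hat f_i)\circ\Phi_i^{-1}$ times a normalizing constant, which must be $1+O(\rho_i)$. The chain rule now gives (A.1).

By (2.2), $E|\psi_j/h|^q\le CK^{-q/2}$ for $q=2,6$. Each block lies in a bounded number of the $I_i$, so in both cases

$$\sum_i\beta_i^2\le Ch^{2s-1}\le Cd/K .$$

This proves the first bound in (2.5). In case (H) we also get $K^2\sum_iEa_i^6\le Cd/K\le C\eta_n^2$. In case (S) we have $s\ge2$, and $\sum_i\beta_i^6\le(\sum_i\beta_i^2)^3$ gives

$$K^2\sum_iEa_i^6\le Cd^3/K\le Cd^{3-2s}\le C\eta_n^2 .$$

∎

**Proof of Lemma 2.** Write $k_j=Nw_j\in[\kappa,2\kappa)$. Let $Q$ be the law of the vector $z$ of (2.3), and let $Q_0$ be its law when $g=0$. Let $m_j$ be the average of $g$ on $[u_{j-1},u_j]$, and let $Q'$ be $Q_0$ translated by $(m_j)$. We compare $Q_0$ with a centered normal law, and then $Q$ with $Q'$. The first comparison is classical (see [11], Chapter 4), and we include the short proof.

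Under $Q_0$, the first $L-1$ spacings have the Dirichlet density

$$\frac{\Gamma(N)}{\prod_j\Gamma(k_j)}\prod_{j=1}^L\{w_j(1-z_j)\}^{k_j-1}
=e^{O(L/\kappa)}\,b\prod_{j=1}^L(1-z_j)^{k_j-1},\qquad
b=\Big(\frac N{2\pi}\Big)^{\frac{L-1}2}\prod_{j=1}^Lw_j^{-1/2},$$

by Stirling's formula. If instead $Z_\kappa\sim\mathcal N(0,I)$, these spacings are normal with covariances $(w_j\delta_{jj'}-w_jw_{j'})/N$, and their density is $b\exp(-\frac12\sum_jk_jz_j^2)$. The Kullback–Leibler divergence is thus

$$O(L/\kappa)+\sum_j\{(k_j-1)E\log(1-z_j)+\tfrac12k_jEz_j^2\}.$$

The formulae for the logarithmic mean and the variance of a beta variable give

$$E\log(1-z_j)=-\frac{1-w_j}{2k_j}+O(k_j^{-2}),\qquad k_jEz_j^2=(1-w_j)\frac N{N+1}.$$

So each term in braces is $O(1/\kappa)$, and the divergence is at most $CL^2/N$. By translation, the same bound holds for $H^2$ between $Q'$ and the law of $z$ when $Z_\kappa\sim\mathcal N(\sqrt NP_\kappa g,I)$.

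For the second comparison, let $\bar m_j$ be the average of $g$ on $[\xi_{j-1},\xi_j]$, and put

$$y_j=1-(1-z_j)(1+\bar m_j),\qquad y_j'=z_j-m_j,\qquad \|z\|^2=\sum_jw_jz_j^2 .$$

Under $Q$ the numbers $w_j(1-y_j)$ are the coverages, so $y$ has law $Q_0$. Under $Q'$ the vector $y'$ has law $Q_0$. Moreover $|z_j|\le2(|y_j|+a)$ in the first case, and $|z_j|\le|y_j'|+a$ in the second. Let $\Omega=\{\max_j|z_j|\le\frac14\}$. By (2.2) and the inequalities of Chebyshev and Minkowski, under both $Q$ and $Q'$,

$$\Pr(\Omega^c)\le CL/\kappa\le CL^2/N,\qquad E(N\|z\|^2)^2\le C(L+Na^2)^2. \tag{A.2}$$

On $\Omega$ we have $|y_j|,|y_j'|\le\min\{\frac12,\,2(|z_j|+a)\}$. There the joint density of order statistics gives

$$\log\frac{dQ}{dQ'}=\sum_{j=1}^L(k_j-1)\log\frac{1-y_j}{1-y_j'}+\sum_{j=1}^{L-1}\log(1+g(\xi_j)). \tag{A.3}$$

Since $\max_j|\xi_j-u_j|\le\|z\|$, we have $|\bar m_j-m_j|\le a\|z\|$. Hence

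$$|y_j-y_j'|\le a(\|z\|+|z_j|).$$

Also $\sum_jk_jy_j=\sum_jk_jy_j'=0$. So in the terms of (A.3) which carry the factor $k_j$, we may replace $\log(1-y)$ by $\log(1-y)+y$. The derivative of this function is at most $2|y|$ in absolute value for $|y|\le\frac12$. The remaining terms of (A.3) add up to $O(La)$. Thus, on $\Omega$,

$$\Big|\log\frac{dQ}{dQ'}\Big|\le Ca\sum_jk_j(|z_j|+a)(\|z\|+|z_j|)+CLa\le Ca\,(N\|z\|^2+Na^2+L).$$

Now use $(\sqrt p-\sqrt q)^2\le(p+q)\log^2(p/q)$ on $\Omega$, and $(\sqrt p-\sqrt q)^2\le p+q$ off $\Omega$. By (A.2),

$$H^2(Q,Q')\le CL^2/N+Ca^2(L+Na^2)^2 .$$

The triangle inequality gives (2.6). ∎

**Proof of Lemma 3.** Let $\mathcal G$ be generated by $\theta$, by $T$ and the randomization used in choosing the readings, and by the values of the sample c.d.f. at the multiples of $1/(4D)$. These multiples, together with the points and order statistics which have been read, cut $[0,1]$ into at most $\ell+4D\le5\ell$ open intervals. We call these cells.

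Given $\mathcal G$, the number of observations in each cell is known, and the cells contain independent samples from $f_\theta$ conditioned on the cells. This follows by induction on the readings, starting from the fixed grid. Each reading either has an answer which is already known, or splits one cell at a named point or at one of its order statistics. Both kinds of splitting preserve the property. In particular, the $U_i$ of (4.4) are independent given $\mathcal G$, and each is a constant plus a sum of independent terms.

We first bound their conditional variances from below. The terms in (4.4) are at most $2\varepsilon\le1$ in absolute value. By the antisymmetry of $\varphi$,

$$EU_i^2\le4n\varepsilon^2/D+(2n\varepsilon^2/D)^2\le8.$$

Let $b=32/\alpha$, and call the $i$th bin regular if $E(U_i^2\mid\mathcal G)\le b$. Two applications of Markov's inequality show that, with probability at least $1-\alpha/2$, at least half of the bins are regular.

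Also $f_\theta\ge\frac12$ and $\ell\le D^{3/2}=O(n^{3/10})$, while the sample c.d.f. is uniformly within $O_p(n^{-1/2})$ of the true one. So for large $n$, with probability at least $1-\alpha/2$, every interval $J$ of length at least $1/(40\ell)$ contains at least $n|J|/4$ observations.

Suppose that both events occur. The middle halves of the regular bins have total length at least $\frac14$, and up to finitely many points they are unions of cells. The cells shorter than $1/(40\ell)$ have total length at most $\frac18$. Hence at least $n/32$ observations lie in cells of length at least $1/(40\ell)$ within these middle halves. On such a cell $J$, the conditional density is at least $1/(3|J|)$, and $\operatorname{artanh}(\varepsilon\varphi_i)$ has derivative at least $\varepsilon D$. Each of these observations therefore contributes at least $c\varepsilon^2D^2/\ell^2$ to the conditional variance of its $U_i$. Thus

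$$\sum_{i\ \rm regular}\operatorname{var}(U_i\mid\mathcal G)\ge cn\varepsilon^2D^2/\ell^2\ge cv. \tag{A.4}$$

We next pass from $U_i$ to $\mu_i(t)=\tanh U_i$ in a regular bin. In this paragraph all moments are conditional on $\mathcal G$. Let $\xi$ be one of the independent terms of $U_i$. Its range has length at most $2$, and over such an interval $\tanh'=\operatorname{sech}^2$ changes by a factor of at most $e^4$. Conditioning on the other terms gives

$$\operatorname{cov}(\tanh U_i,\xi)\ge e^{-4}\,E(\operatorname{sech}^2U_i)\operatorname{var}\xi .$$

Since $\operatorname{sech}^2x\ge e^{-x^2}$, Jensen's inequality gives $E\operatorname{sech}^2U_i\ge e^{-b}$. Summing over the terms and using the Cauchy–Schwarz inequality, we get

$$\operatorname{var}(\tanh U_i)\ge e^{-8-2b}\operatorname{var}U_i .$$

With (A.4), this shows that for a suitable $c_\alpha>0$,

$$\Pr\Big\{\sum_i\operatorname{var}(\mu_i(t)\mid\mathcal G)\ge2c_\alpha v\Big\}\ge1-\alpha. \tag{A.5}$$

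Finally, $Y$ is generated from $T$, so conditioning on $Y$ as well as $\mathcal G$ does not change the law of $t$. Given $(\mathcal G,Y)$, the variable $\Delta=\sum_i(\mu_i(t)-\mu_i(Y))^2$ is a sum of independent terms in $[0,4]$. Its conditional mean $\bar\Delta$ is at least the sum in (A.5), and its conditional variance is at most $4\bar\Delta$. On the event in (A.5), Chebyshev's inequality gives

$$\Pr\{\Delta<c_\alpha v\mid\mathcal G,Y\}\le\Pr\{\Delta<\bar\Delta/2\mid\mathcal G,Y\}\le16/\bar\Delta\le8/(c_\alpha v).$$

The lemma follows. ∎
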